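# The Sample Complexity of Deep Residual Bottleneck CNNs and the Limits of the K/R Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Si, Zheng and Li showed that in a linear convolutional neural network (CNN) with one compressed convolution layer, the number $K$ of output channels is irrelevant once it reaches the bottleneck size $R$. They proposed $K/R$ as a measure of redundancy for blocks such as those of ResNet. We determine how far this conclusion extends to deep networks. Consider a linear CNN with $T$ residual bottleneck blocks, $K\ge10$, at least two spatial dimensions, $R$ input channels and $R$ outputs. We prove that its minimax sample complexity is of exact order $KRT\log(eRT/K)$ for $R\le K\le RT$, and $R^2T^2$ for larger $K$. Redundancy therefore begins only when $K/R$ is comparable to the depth. Below that point the sample complexity exceeds the number of parameters, by an unbounded factor. Neither effect occurs in one spatial dimension. The lower bound uses expanders to make each weight carry a logarithmic number of statistically visible bits.

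## 1 Introduction

A bottleneck block reduces $K$ channels to $R$, applies a spatial convolution, and expands back to $K$ channels. Such blocks are the basic units of ResNet and ResNeXt (He et al., 2016; Xie et al., 2017), and they can be viewed as low-rank decompositions of a convolution kernel.

**Sample complexity and model redundancy.** Huang et al. (2021) assess a block design by comparing its parameter count $d_\#$ with its sample complexity $d_{\mathcal M}$. The latter is the quantity for which $n$ samples give a prediction error of order $\sqrt{d_{\mathcal M}/n}$. For one compressed layer with linear activations, their Theorem 2 bounds $d_{\mathcal M}$ independently of $K$, and their Corollary 1 reduces every such network to one with $K=R$. They interpret $K/R\gg1$ as a sign of redundancy, apply this criterion to residual networks, and list deeper CNNs as a direction for further work.

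**Depth and skip connections.** The networks to which the criterion is applied have many blocks, each with a skip connection. We keep linear activations and Gaussian inputs, and add these two features. With $T$ blocks and $\rho=\min(K/R,T)$, the answer is

$$d_{\mathcal M}=R^2T\rho\,\log(eT/\rho).\tag{1}$$

Specifically:

1. For inputs with at least two spatial dimensions, no estimator improves on (1). This holds even if every spatial convolution is a pure shift, so it covers Tucker, CP, grouped and depthwise blocks at once.
2. Least squares attains (1), with no additional logarithmic factor and no restriction on the weights.
3. Redundancy is governed by $K/(RT)$. When this ratio is at most one, keeping only a small fixed fraction of the channels can cause a constant relative error, however large $K/R$ is.

### 1.1 Comparison with other existing works

Besides Huang et al. (2021), the closest work is Du et al. (2018). It gives minimax bounds for linear CNNs with one or two layers and a single filter. Its lower bounds are of the order of the parameter count, and its upper bounds are larger by at least a logarithm. Kohn et al. (2022) study the geometry of deep linear CNNs through polynomial multiplication, a description we also use.

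For tensor network models, Khavari and Rabusseau (2021) give upper and lower bounds on the pseudo-dimension that differ by a logarithm. For general polynomial parameterizations, Zhang and Kileel (2023) bound the metric entropy by the parameter count times logarithms of the degree and the ambient dimension. For residual CNNs we identify the correct logarithm and prove that it is necessary. We know of no earlier minimax lower bound for linear CNNs that exceeds the order of the parameter count.

Several of our tools are borrowed.

- The use of channels as registers follows Ben-Or and Cleve (1992), and the evaluation scheme follows Paterson and Stockmeyer (1973).
- Lemma 3 is in the spirit of the separated quantum expanders of Pisier (2014).
- Lemma 4 uses the generator of Impagliazzo et al. (1994) with the derandomized-squaring analysis of Rozenman and Vadhan (2005). Hoza et al. (2021) exploit the fact that this analysis is dimension-free.
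- Lemma 5 is a version of the moment method of Barvinok (2002) and Harrow (2013).

### 1.2 Notations

We write $\lesssim$, $\gtrsim$ and $O(\cdot)$ for inequalities up to universal constants, and $c,c_0,c_1,\dots$ for positive universal constants. For a matrix Laurent polynomial $W(z)=\sum_aW_az^a$, put $\|W\|_{\rm F}^2=\sum_a\|W_a\|_{\rm F}^2$. A polynomial in $z_1,z_2$ has *bidegree* $(\nu_1,\nu_2)$ if its exponents satisfy $|a_1|\le\nu_1$ and $|a_2|\le\nu_2$.

For $Z\in\mathbb C^{r\times r}$, let $|Z|=\|Z\|_{\rm F}/\sqrt r$, and let $\|Z\|$ be the operator norm. For a matrix-valued function $Y$ on a probability space, $\|Y\|_2^2=\mathbb E|Y|^2$. Finite sets and the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry uniform probability measures. We identify Laurent and trigonometric polynomials through $z_j=e^{\mathrm i\theta_j}$, so that $\|Y\|_{\rm F}=\sqrt r\,\|Y\|_2$.

## 2 Statistical formulation for residual bottleneck CNNs

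### 2.1 Model for a stack of residual blocks

Fix positive integers $N$, $T$, $K\ge R$ and $C,M\le RT$. The input has $N$ spatial dimensions and $C$ channels. It consists of vectors $x_a\in\mathbb R^C$ for $a\in\{-T,\dots,T\}^N$. A pointwise layer $A\in\mathbb R^{K\times C}$ gives $h_0(a)=Ax_a$, and block $t$ computes

$$h_t(a)=h_{t-1}(a)+U_t\sum_{a'\in\{-1,0,1\}^N}G_{t,a'}V_th_{t-1}(a+a'),\qquad\|a\|_\infty\le T-t,$$

where $U_t\in\mathbb R^{K\times R}$, $G_{t,a'}\in\mathbb R^{R\times R}$ and $V_t\in\mathbb R^{R\times K}$. The output is $Bh_T(0)$ with $B\in\mathbb R^{M\times K}$.

Put $G_t(z)=\sum_{a'}G_{t,a'}z^{a'}$. The output then equals $\sum_aW_ax_a$, with the composite weight

$$W(z)=B\,\big(I+U_TG_T(z)V_T\big)\cdots\big(I+U_1G_1(z)V_1\big)\,A.\tag{2}$$

Let $\mathcal W_K$ be the set of all such $W$. The parameter count is

$$d_\#=T(2KR+3^NR^2)+K(C+M),$$

which is of order $KRT$ for fixed $N$.

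### 2.2 Model for further compressed blocks

Grouped, depthwise and CP blocks restrict the form of $G_t$. Each of them permits the *shift block*, in which $G_t(z)=z^{a_t}I_R$ for some $a_t\in\{-1,0,1\}^N$. Let $\mathcal W_K^{\rm sh}\subseteq\mathcal W_K$ be the set of composite weights built from shift blocks. We prove lower bounds for $\mathcal W_K^{\rm sh}$ and upper bounds for $\mathcal W_K$. Both sets are closed under scalar multiplication.

## 3 Sample complexity analysis

**Assumption 1.** We observe $(x^i,y^i)$ for $1\le i\le n$, where $y^i=\sum_aW_a^*x_a^i+\xi^i$. The entries of the inputs are $N(0,1)$, those of the errors are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent.

The root-mean-square prediction error on a fresh input is then $\mathcal E(\widehat W)=\|\widehat W-W^*\|_{\rm F}$. From now on, $d_{\mathcal M}$ denotes the quantity in (1).

**Theorem 1 (Lower bound).** *Let $N\ge2$ and $K\ge10$, and suppose that either*

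$$\text{(a) } C,M\ge R\qquad\text{or}\qquad\text{(b) } KR\le\sqrt T.$$

*Under Assumption 1, for every $n$ and every estimator $\widehat W$, there is a $W^*\in\mathcal W_K^{\rm sh}$ for which*

$$\mathbb P\Big\{\mathcal E(\widehat W)\ge c\,\sigma\sqrt{d_{\mathcal M}/n}\Big\}\ge\tfrac14.$$

Case (a) allows every depth and every ratio $K/R$. Case (b) includes a single input channel and a scalar output. In neither case do the input and output sizes have to grow with $K$.

**Theorem 2 (Upper bound).** *Let $N\ge1$, $W^*\in\mathcal W_K$ and $\bar d=3^Nd_{\mathcal M}$. Under Assumption 1, if $n\ge c_1\bar d$, the following holds with probability at least $1-2e^{-n/32}-e^{-\bar d}$. Every $\widehat W$ in the closure of $\mathcal W_K$ whose squared training error is at most that of $W^*$ satisfies*

$$\mathcal E(\widehat W)\lesssim\sigma\sqrt{\bar d/n}.$$

For fixed $N$ and under the conditions of Theorem 1, the number of samples needed for a small error $\varepsilon$ is thus of exact order $\sigma^2d_{\mathcal M}/\varepsilon^2$.

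The two factors in (1) have different origins. The skip connections let the $K$ channels store intermediate results, and each block can combine these results with about $KR$ new coefficients. This gives $R^2T\rho$.

The logarithm comes from multiplying many nearly unitary factors. If their perturbations do not cancel, very small changes in the factors cause a constant change in the product, so each weight matters to high precision. An independent spatial variable for each factor would prevent cancellation. Our construction achieves the same effect with two variables. One variable is not enough.

**Theorem 3 (One spatial dimension).** *Let $N=1$, $K\ge10$ and $C=M=R$. The conclusions of Theorems 1 and 2 hold with $d_{\mathcal M}$ replaced by $R^2T$, whatever the value of $K/R$.*

## 4 Consequences for measuring model redundancy

### 4.1 A depth-adjusted measure

Let $\lambda=K/(RT)$. For fixed $N$, the ratio $d_\#/d_{\mathcal M}$ is of order $1/\log(e/\lambda)$ when $\lambda\le1$, and of order $\lambda$ when $\lambda\ge1$. The comparison proposed by Huang et al. (2021) therefore detects redundancy exactly when $K/R\gg T$. The same threshold determines whether channels can be removed.

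**Corollary 1 (Redundancy in residual CNNs).**

*(i) If $K\ge RT+C$, then $\mathcal W_K=\mathcal W_{RT+C}$.*

*(ii) Under the conditions of Theorem 1, let $K\le RT$. There is a nonzero $W\in\mathcal W_K^{\rm sh}$ such that*

$$\|W-W'\|_{\rm F}\ge c\|W\|_{\rm F}\quad\text{for all }W'\in\mathcal W_{K'}\text{ with }R\le K'\le\epsilon_NK.$$

*Here $\epsilon_N>0$ depends only on $N$.*

Part (i) is elementary, and a related width condition appears in Chen et al. (2021). Part (ii) shows that it cannot be improved by more than a constant factor, even if a constant relative error is tolerated.

### 4.2 Applications to block designs

**Standard, grouped and depthwise bottlenecks.** With additive skip connections, each of these designs gives a class between $\mathcal W_K^{\rm sh}$ and $\mathcal W_K$. Under the conditions of Theorem 1, all have sample complexity (1). Widening from $K=R\ge10$ to $K=RT$ multiplies it by a factor of order $T/\log(eT)$.

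**Blocks without skip connections.** Here $K>R$ remains exactly redundant at every depth. However, the parameter count of the reduced network underestimates its sample complexity.

**Corollary 2 (Plain deep CNNs).** *If the identity terms are deleted from (2), the resulting class equals $\mathcal W_R$ for every $K\ge R$. For fixed $N\ge2$ and $C,M\ge R\ge10$, its sample complexity is of order $R^2T\log(eT)$.*

## 5 Conclusion and discussion

For deep linear bottleneck CNNs, the $K/R$ criterion remains valid without skip connections, and it holds up to constants for the one-dimensional model of Theorem 3. For residual networks on images and higher-order inputs, it must be replaced by $K/(RT)$.

These are worst-case statements over the true network, so they do not preclude successful pruning on a particular dataset. We have not optimized constants, and our construction produces the logarithmic gain only at very large $T/\rho$. The lower bound persists for larger inputs with a fully-connected layer over all output positions, since the additional weights can be set to zero. Pooling, growing kernel sizes and widths $K<10$ remain to be treated.

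## Appendix A Theoretical results and technical proofs

We use standard Gaussian concentration, comparison and random matrix inequalities (Vershynin, 2018), together with two facts about Margulis expanders. Note that $5\sqrt2/8<0.9$.

**(E1)** On any set whose size is a perfect square, there is an 8-regular undirected multigraph whose transition matrix has norm at most $5\sqrt2/8$ on mean-zero vectors (Hoory et al., 2006, Theorem 8.2).

**(E2)** For every odd $r$, there are unitaries $Q_1,\dots,Q_8\in\mathbb C^{r\times r}$ such that $|\frac18\sum_\alpha Q_\alpha ZQ_\alpha^*|\le(5\sqrt2/8)|Z|$ whenever $\operatorname{tr}Z=0$ (Gross and Eisert, 2008, Observation 1).

### A.1 Proof of Theorem 1

The main task is to establish the following packing.

**(P)** *There are $W^1,\dots,W^J\in\mathcal W_K^{\rm sh}$ of norm at most one, with pairwise distances at least a universal constant $c_0\in(0,1)$, such that $J\ge4$ and $\log J\gtrsim d_{\mathcal M}$.*

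Let $r$ be the largest odd integer not exceeding $\min(R,K/10)$, so that $r\ge R/30$. Put $\ell=1$ in case (a) and $\ell=R$ in case (b), and let $\tau=T/(\ell^2\rho)$. In case (b), $\tau=T/(KR)\ge\sqrt T$. Hence in both cases

$$\tau\ge1,\qquad\log(e\tau)\ge\tfrac12\log(eT/\rho),\qquad\ell\sqrt{\rho T}=T/\sqrt\tau.\tag{A.1}$$

We build networks through Lemma 1, which converts programs for $r\times r$ complex matrix polynomials into residual CNNs.

**Step 1: a linear subspace.** Let $\nu=\lfloor c\sqrt{\rho T}\rfloor$ for a small constant $c$. If $\nu\ge1$, every polynomial of bidegree $(\nu,\nu)$ can be computed at cost $O(\nu^2/\rho+\nu)$. By (A.1), $\nu^2/\rho+\ell\nu\le(c^2+c)T$. Lemma 1 then shows that $\mathcal W_K^{\rm sh}$ contains a linear space of dimension $2r^2(2\nu+1)^2\gtrsim R^2T\rho$.

If $\nu=0$, then $\rho T$ is bounded. The matrices $BA$, obtained with all $U_t=0$, contain a space of dimension $R^2$ in case (a). In case (b), $R$ is bounded too, and a one-dimensional space suffices.

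The unit ball of a $d$-dimensional space contains at least $4^d$ points at mutual distance at least $1/4$. This proves (P) when $\tau$ is at most any fixed universal constant.

**Step 2: a code of small perturbations.** Let $k$ be the largest power of two with $k^{208}\le\tau$. Put

$$\eta=k^{-1/8},\qquad\delta=k^{-1/4},\qquad\nu=\big\lceil c\sqrt{\rho T/k}\,\big\rceil,$$

where $c$ is a small universal constant determined in Step 5. By Step 1, we may assume that $k$ exceeds a sufficiently large constant, chosen after $c$. In particular $\eta\le1/3$. Also $\nu\le2c\sqrt{\rho T/k}$, because $\rho T/k\ge k^{207}$.

Lemma 2 gives a family $\mathcal C$ of tuples $(\Phi_1,\dots,\Phi_k)$ of Hermitian-valued polynomials on $\mathbb T^2$. They have bidegree $(\nu,\nu)$ and satisfy $\|\Phi_j(\theta)\|\le\eta$. Any two distinct tuples satisfy $|\Phi_j(\theta)-\Phi_j'(\theta)|\ge\delta$ on a set of pairs $(j,\theta)$ of measure at least $1/16$. Moreover,

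$$\log|\mathcal C|\ge\tfrac12k\nu^2r^2\log(c_2k^{1/8})\gtrsim R^2T\rho\log(e\tau)\gtrsim d_{\mathcal M}.\tag{A.2}$$

**Step 3: amplification to a constant distance.** Let $S$ and $\omega_1,\dots,\omega_k:S\to\{1,\dots,9\}$ be given by Lemma 4, so that $|S|=9k^{48}$. For a tuple in $\mathcal C$, define the unitaries

$$F_j(\theta,\alpha)=\begin{cases}Q_\alpha,&\alpha\le8,\\ e^{\mathrm i\Phi_j(\theta)},&\alpha=9,\end{cases}\qquad Y(\theta,s)=F_1(\theta,\omega_1(s))\cdots F_k(\theta,\omega_k(s)).$$

Let primes refer to a different tuple. Fix $\theta$, and let $f(\theta)$ be the fraction of indices $j$ with $|\Phi_j(\theta)-\Phi_j'(\theta)|\ge\delta$.

The maps $\mathbf F_j(\alpha):Z\mapsto F_j(\theta,\alpha)ZF_j'(\theta,\alpha)^*$ are unitary on $(\mathbb C^{r\times r},|\cdot|)$. By Lemma 3, $\|\mathbb E_\alpha\mathbf F_j(\alpha)\|\le1-\gamma_j$, where $\gamma_j=1/(3200\sqrt k)$ for those indices and $\gamma_j=0$ for the others. The product $\mathbf F_1(\omega_1(s))\cdots\mathbf F_k(\omega_k(s))$ sends the unit vector $I$ to $YY'^*$. Lemma 4 therefore gives

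$$\mathbb E_s|Y-Y'|^2=2-\frac2r\operatorname{Re}\mathbb E_s\operatorname{tr}(YY'^*)\ge\frac{f(\theta)}{1600}.$$

Since $\mathbb E_\theta f\ge1/16$, we obtain

$$\|Y-Y'\|_2\ge1/160.\tag{A.3}$$

**Step 4: passage to polynomials in two variables.** Divide a third circle, with angle $\psi$ and $z_0=e^{\mathrm i\psi}$, into $|S|$ equal arcs labeled by $S$. The $j$th factor of $Y$ becomes

$$\chi_j(\psi)e^{\mathrm i\Phi_j(\theta)}+\Gamma_j(\psi),$$

where $\chi_j$ is an indicator and $\Gamma_j$ is a matrix-valued step function.

Convolve this factor in $\psi$ with the Fejér kernel of order $m=k^{102}$. This replaces $\chi_j,\Gamma_j$ by polynomials $\tilde\chi_j,\tilde\Gamma_j$ of degree at most $m$, with $0\le\tilde\chi_j\le1$. The smoothed factor is an average of unitaries, so its operator norm is at most one.

Translating the original factor by $u$ in $\psi$ changes it on a set of measure $O(|S||u|)$. The Fejér kernel has first absolute moment $O(m^{-1/2})$. By Jensen's inequality, the squared $L^2$ error of smoothing is therefore $O(|S|m^{-1/2})=O(k^{-3})$.

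Now let $p$ be the degree-8 Taylor polynomial of the exponential, and put

$$\tilde F_j=\tilde\chi_j\,p(\mathrm i\Phi_j)+\tilde\Gamma_j,\qquad\tilde Y=\tilde F_1\cdots\tilde F_k.$$

This replacement changes each factor by at most $\eta^9=k^{-9/8}$ in operator norm. Telescoping gives

$$\|\tilde Y-Y\|_2\lesssim(1+k^{-9/8})^k\,k\,(k^{-3/2}+k^{-9/8})\lesssim k^{-1/8}.$$

For large $k$, (A.3) shows that the $\tilde Y$ have norm at most 2 and pairwise distances at least $1/320$.

Each $\tilde Y$ has degree at most $8k\nu$ in $z_1$ and in $z_2$, and at most $km$ in $z_0$. Substitute $z_0=z_2^{16k\nu+1}$. Distinct monomials remain distinct, so all norms and distances are preserved. The resulting polynomials have bidegree $(\mu,\mu)$ for a common $\mu=O(k^{104}\nu)$.

**Step 5: realization with $T$ blocks.** To multiply a register $Z$ by $\tilde F_j$, first compute $p(\mathrm i\Phi_j)Z$ in the second register by Horner's rule, using eight multiplications by $\Phi_j$. Then multiply that register by $\tilde\chi_j$, multiply $Z$ by $\tilde\Gamma_j$, and add.

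After the substitution, $\tilde\chi_j$ and $\tilde\Gamma_j$ have bidegree $(0,O(mk\nu))$. The cost of all $k$ factors, plus $\ell(\mu+1)$, is thus at most a universal multiple of

$$k\nu^2/\rho+\ell k^{104}\nu\le4c^2T+2c\,k^{104}T/\sqrt\tau\le(4c^2+2c)T.$$

For small $c$, Lemma 1 places every $\Psi_\mu(\tilde Y)/(2\sqrt r)$ in $\mathcal W_K^{\rm sh}$. Together with (A.2), this proves (P).

**Step 6: testing.** Consider the hypotheses $W^*=\varepsilon W^j$ with $\varepsilon^2=\sigma^2\log J/(8n)$. The Kullback–Leibler divergence between any two is at most $2n\varepsilon^2/\sigma^2=\frac14\log J$. By Fano's inequality, every test has average error probability at least $3/4-\log2/\log J\ge1/4$. An estimate with error less than $c_0\varepsilon/2$ identifies the hypothesis, and the theorem follows. ∎

### A.2 Proof of Theorem 2

Let $\mathcal S$ be the set of unit-norm elements in the closure of $\mathcal W_K-\mathcal W_K$. Let $w=\mathbb E\sup_{\Delta\in\mathcal S}\langle g,\Delta\rangle$ be its Gaussian width. We first show that

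$$w^2\lesssim\bar d.\tag{A.4}$$

By Corollary 1(i), whose proof is independent of this theorem, we may assume $K\le2RT$. Then $K\le2\rho R$.

**A parameterization of lower degree.** Split the blocks into at most $2T/\rho$ consecutive groups of length at most $\lceil\rho\rceil$. With $L_{ts}=V_tU_s$, the product over one group is

$$I+\sum_{l\ge1}\ \sum_{t_1<\dots<t_l}U_{t_l}G_{t_l}L_{t_lt_{l-1}}G_{t_{l-1}}\cdots L_{t_2t_1}G_{t_1}V_{t_1},$$

where the indices lie in that group. Treat the $L_{ts}$ within each group as free variables. This can only enlarge the class. The coefficients of $W$ are now polynomials in the following sets of variables.

| Variables | Number, at most | Joint degree, at most | Scale |
|---|---|---|---|
| $A$, $B$, all $U_t$ and $V_t$ | $8R^2T\rho$ | $6T/\rho$ | $\rho$ |
| all $G_{t,a}$ | $3^NR^2T$ | $T$ | $1$ |
| $L_{ts}$ with $u\le t-s<2u$, for each power of two $u<\rho$ | $R^2Tu$ | $T/u$ | $u$ |

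For the first row, each group contributes at most one $U$ and one $V$ to a monomial. For the last row, the intervals $(s,t]$ occurring in a monomial are disjoint.

For a difference $\Delta=W-W'$, the numbers of variables double and the degree bounds are unchanged. A set of scale $u$ thus has at most $v_u=16\cdot3^NR^2Tu$ variables and degree at most $6T/u$.

Let $q=\lceil\bar d\rceil$. Since $u\log(eT/u)$ increases on $[1,T]$, we have $q\le2\cdot3^NR^2T^2$, and hence $6qT/(uv_u)\le(T/u)^2$.

The dimension $D_q$ of the span of $\{\Delta^{\otimes q}:\Delta\in\mathcal S\}$ is at most the number of monomials that can occur in $\Delta^{\otimes q}$. Passing to the closure does not enlarge a span. There are at most $[e(1+h/v)]^v$ monomials of degree at most $h$ in at most $v$ variables. Summing over the sets in the table gives

$$\log D_q\le\sum2v_u\log(eT/u)\lesssim3^NR^2T\rho\log(eT/\rho)=\bar d.$$

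Here we used $\log(eT/u)=\log(eT/\rho)+\log(\rho/u)$, and $\sum u\log(e\rho/u)\lesssim\rho$ over the powers of two $u\le\rho$. Lemma 5 now gives (A.4).

**The least-squares error.** Arrange the inputs as the rows of a matrix $X$ and the errors as the rows of $\Xi\in\mathbb R^{n\times M}$. Regard $\Delta$ as a matrix with $M$ columns. For any fixed $\Theta\in\mathbb R^{n\times M}$, the Sudakov–Fernique inequality gives

$$\mathbb E\sup_{\mathcal S}\langle X\Delta,\Theta\rangle\le\|\Theta\|\,w.\tag{A.5}$$

This supremum is a $\|\Theta\|$-Lipschitz function of $X$. Since $M\le RT\le n$, we have $\|\Xi\|\le3\sigma\sqrt n$ with probability at least $1-e^{-n/2}$. Gaussian concentration then shows that, with probability at least $1-e^{-n/2}-e^{-\bar d}$,

$$\sup_{\mathcal S}\langle X\Delta,\Xi\rangle\le3\sigma\sqrt n\,\big(w+\sqrt{2\bar d}\big).\tag{A.6}$$

Next put $f(X)=\inf_{\mathcal S}n^{-1/2}\sum_i\|\Delta^\top x^i\|_2$. This function is 1-Lipschitz, and $f(X)\le\inf_{\mathcal S}\|X\Delta\|_{\rm F}$. The squared singular values of $\Delta$ sum to one, so concavity of the square root gives $\mathbb E\|\Delta^\top x^i\|_2\ge\sqrt{2/\pi}$.

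Let $g_i$ and the entries of $\Theta$ be independent standard normals. Gaussian symmetrization, followed by Sudakov–Fernique conditionally on $X$, yields

$$\sqrt{2n/\pi}-\mathbb Ef\le\sqrt{\frac{2\pi}n}\,\mathbb E\sup_{\mathcal S}\sum_ig_i\|\Delta^\top x^i\|_2\le\sqrt{\frac{2\pi}n}\,\mathbb E\sup_{\mathcal S}\langle X\Delta,\Theta\rangle\le2\sqrt{2\pi}\,w.$$

The last step uses (A.5) and $\mathbb E\|\Theta\|\le2\sqrt n$. For large $c_1$ we get $\mathbb Ef\ge\frac34\sqrt n$, so $f\ge\frac12\sqrt n$ with probability at least $1-e^{-n/32}$.

On this event, $\widehat\Delta=\widehat W-W^*$ satisfies

$$\tfrac n4\|\widehat\Delta\|_{\rm F}^2\le\|X\widehat\Delta\|_{\rm F}^2\le2\langle X\widehat\Delta,\Xi\rangle.$$

The theorem follows from (A.4) and (A.6). ∎

### A.3 Proof of Theorem 3

The ambient space has dimension $R^2(2T+1)$, so $w^2\le3R^2T$. The second half of Section A.2 gives the upper bound.

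For the lower bound, apply Lemma 1 to the polynomials of bidegree $(\lfloor cT\rfloor,0)$. They give a subspace of $\mathcal W_K^{\rm sh}$ of dimension $\gtrsim R^2T$. If $\lfloor cT\rfloor=0$, use the matrices $BA$ instead. Conclude as in Steps 1 and 6 of Section A.1. ∎

### A.4 Proofs of Corollaries 1 and 2

For Corollary 1(i), choose $O\in\mathbb R^{K\times(RT+C)}$ with orthonormal columns whose span contains the columns of $A,U_1,\dots,U_T$. Every hidden state lies in this span. Replacing $(A,U_t,V_t,B)$ by $(O^\top A,O^\top U_t,V_tO,BO)$ therefore preserves $W$. The reverse inclusion follows by padding with zeros, which also shows that the classes increase with $K$.

For (ii), let $K'=\lfloor\epsilon K\rfloor\ge R$ with $\epsilon<1$. Suppose that every element of the packing (P) is within $c_0/3$ of $\mathcal W_{K'}$. The approximants have norm at most 2 and pairwise distances at least $c_0/3$. Sudakov's minoration and (A.4), applied to $\mathcal W_{K'}$, give

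$$d_{\mathcal M}\lesssim\log J\lesssim3^NR^2T\epsilon\rho\log\frac{eT}{\epsilon\rho}\le3^N\epsilon\log(e/\epsilon)\,d_{\mathcal M}.$$

This is false for a sufficiently small $\epsilon=\epsilon_N$. Some $W^j$ is thus farther than $c_0/3$ from $\mathcal W_{K'}$. It is nonzero because $0\in\mathcal W_{K'}$, and its norm is at most one.

For Corollary 2, absorb $V_tU_{t-1}$ into $G_t$, $U_T$ into $B$, and $V_1$ into $A$. The plain class is then exactly the set of products of $T$ arbitrary $R\times R$ kernels between two pointwise layers. So is $\mathcal W_R$, since $I+G_t$ is an arbitrary kernel. Now apply Theorems 1 and 2 with $\rho=1$. ∎

### A.5 Lemmas used in the proofs of theorems

A *program* acts on two registers, each holding an $r\times r$ complex matrix Laurent polynomial. It has two operations:

- replace a register by a complex linear combination of the two, at cost 1;
- left-multiply a register by a polynomial of bidegree $(\nu_1,\nu_2)$, at cost $\nu_1\nu_2/\rho+\nu_1+\nu_2+1$.

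The program *computes* $Y$ if, started from $(Z,0)$, it leaves $YZ$ in the first register.

**Lemma 1 (Programs as residual CNNs).** *Let $K\ge10$, and let $r,\ell$ be as in Section A.1. For each integer $\mu\ge0$, there is a real-linear map $\Psi_\mu$ on the polynomials of bidegree $(\mu,\mu)$ with $\|\Psi_\mu(Y)\|_{\rm F}=\sqrt r\|Y\|_2$ and the following property. If $Y$ is computed at cost $\kappa$, and $\kappa+\ell(\mu+1)\le c_3T$, then $\Psi_\mu(Y)\in\mathcal W_K^{\rm sh}$. In case (a), the network uses $z_2$ only if the program does.*

*Proof.* Put $b=\lfloor K/(2r)\rfloor-4$. Since $K/(2r)\ge5$, we have $b\ge1$ and $b\ge K/(12r)\ge\rho/12$. Form $b+4$ registers of $2r$ channels each: two data registers, $b$ storage registers, an accumulator and a scratch register.

For now, give the network $r$ input channels and $r$ outputs. The map from the input to any $r$ hidden channels is a real $r\times r$ matrix polynomial. The two halves of a register hold the coefficientwise real and imaginary parts of its content. The layer $A$ sets the first data register to $I$ and all the others to zero.

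Because $r\le R$, one shift block can add to any $r$ channels $z^a$ times any $r$ real linear combinations of the channels, for $a\in\{-1,0,1\}^N$. Consider an instruction

$$Z\leftarrow z^a\sum_iP_iZ_i,\qquad P_i\in\mathbb C^{r\times r},$$

on the non-scratch registers, where $Z$ may be one of the $Z_i$. To execute it, add the right side to the scratch register, subtract $Z$ from itself, add the scratch register to $Z$, and subtract the scratch register from itself. This takes eight blocks.

To perform $Z\leftarrow FZ$, write

$$F=z_1^{-\nu_1}z_2^{-\nu_2}\sum_{i=0}^{2\nu_1}\sum_{j=0}^{2\nu_2}P_{ij}z_1^iz_2^j.$$

Move the old value $Z^\circ$ to storage and clear $Z$. Process the indices $i$ in consecutive batches of size at most $b$. For each batch, place the values $z_1^iZ^\circ$ in storage, obtaining each from its predecessor by one instruction and overwriting the registers cyclically.

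With the accumulator $Z_{\rm acc}$ initially zero, execute

$$Z_{\rm acc}\leftarrow z_2\Big(Z_{\rm acc}+\sum_{i\in\text{batch}}P_{ij}z_1^iZ^\circ\Big),\qquad j=2\nu_2,\dots,1.$$

Then add $Z_{\rm acc}$ and the terms with $j=0$ to $Z$, and clear $Z_{\rm acc}$. After the last batch, shift $Z$ by $z_1^{-\nu_1}z_2^{-\nu_2}$. In total this takes $O(\nu_1\nu_2/b+\nu_1+\nu_2+1)$ instructions. A program of cost $\kappa$ therefore takes $O(\kappa)$ blocks.

In case (a), finish by multiplying by $1-\mathrm iz_1^{2\mu+1}$ and reading out the real part. This gives

$$\Psi_\mu(Y)=Y^\sharp:=\operatorname{Re}Y+z_1^{2\mu+1}\operatorname{Im}Y.$$

The two summands have disjoint sets of monomials, so $\|Y^\sharp\|_{\rm F}=\|Y\|_{\rm F}$.

In case (b), let $D(z)=\operatorname{diag}(z^{(4\mu+2)j})_{0\le j<r}$. In addition to the steps above, multiply by $D(z_2)$ at the start and by $D(z_1)$ at the end. Absorb all-ones vectors into $A$ and $B$. This gives the scalar polynomial

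$$\Psi_\mu(Y)=\mathbf 1^\top D(z_1)Y^\sharp D(z_2)\mathbf 1.$$

Different entries of $Y^\sharp$ occupy disjoint sets of monomials, so the norm is again preserved.

The extra operations take $O(\ell(\mu+1))$ blocks. Pad the inputs and outputs with zeros, and set $U_t=0$ in all unused blocks. ∎

**Lemma 2 (A code of bounded polynomials).** *Let $0<\delta\le\eta$ and $k,\nu,r\ge1$. There are at least $(c_2\eta/\delta)^{k\nu^2r^2/2}$ tuples $(\Phi_1,\dots,\Phi_k)$ of $r\times r$ Hermitian-valued polynomials of bidegree $(\nu,\nu)$ with the following properties. Each satisfies $\|\Phi_j(\theta)\|\le\eta$ everywhere. Any two distinct tuples satisfy $|\Phi_j(\theta)-\Phi'_j(\theta)|\ge\delta$ on a set of $(j,\theta)$ of measure at least $1/16$.*

*Proof.* Let $\mathbb B_2$ and $\mathbb B_{\rm op}$ be the unit balls of $|\cdot|$ and $\|\cdot\|$ in the $r^2$-dimensional real space of Hermitian matrices. The standard norm bound for a Gaussian Hermitian matrix shows that a uniform element of $\mathbb B_2$ has expected operator norm $O(1)$. By Markov's inequality, $\operatorname{vol}\mathbb B_2\le c_4^{r^2}\operatorname{vol}\mathbb B_{\rm op}$.

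Let $\Lambda=(2\pi/\nu)\mathbb Z/2\pi\mathbb Z$, and let $\varphi(u)=\nu^{-1}\sum_{|l|<\nu}(1-|l|/\nu)e^{\mathrm ilu}\ge0$ be the rescaled Fejér kernel. For $0\le l<\nu$,

$$\sum_{g\in\Lambda}\varphi(u-g)e^{\mathrm ilg}=e^{\mathrm ilu}\Big(1-\frac l\nu+\frac l\nu e^{-\mathrm i\nu u}\Big).\tag{A.7}$$

Draw $H_{j,g}$, for $j\le k$ and $g\in\Lambda^2$, independently and uniformly from $\eta\mathbb B_{\rm op}$. Set

$$\Phi_j(\theta)=\sum_{g\in\Lambda^2}\varphi(\theta_1-g_1)\varphi(\theta_2-g_2)H_{j,g}.$$

By (A.7) with $l=0$, this is a convex combination, so $\|\Phi_j\|\le\eta$.

Put $d=k\nu^2$, and fix $u$ in the box $[-\pi/(2\nu),\pi/(2\nu)]^2$. The linear map $(H_{j,g})\mapsto(\Phi_j(g+u))$ is circulant in $g$. By (A.7), all its eigenvalues have modulus at least $\cos^2(\pi/4)=1/2$. Its determinant thus has modulus at least $2^{-dr^2}$.

Fix another tuple $\Phi'$. Consider the event that $|\Phi_j(g+u)-\Phi_j'(g+u)|<\delta$ for at least half of the $d$ pairs $(j,g)$. On this event, the array of values lies in one of at most $2^d$ products of $|\cdot|$-balls. In each product, at least half of the balls have radius $\delta$ and the others have radius $\eta$. Comparing volumes bounds the probability of the event by

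$$\pi_0=2^d(2c_4)^{dr^2}(\delta/\eta)^{dr^2/2}.$$

The box occupies one quarter of a fundamental cell of $\Lambda^2$. If $\Phi$ and $\Phi'$ are $\delta$-separated on a set of measure less than $1/16$, the event must therefore hold for more than half of the points $u$ in the box. By Fubini's theorem and Markov's inequality, this has probability at most $2\pi_0$. Greedy selection gives at least $1/(2\pi_0)$ mutually separated tuples, which proves the claim for a suitable $c_2$. ∎

**Lemma 3 (A spectral gap for one factor).** *Let $r$ be odd, and let $\Phi,\Phi'$ be Hermitian with operator norms at most $1/3$. The map*

$$\mathcal TZ=\tfrac19\Big(\sum_{\alpha\le8}Q_\alpha ZQ_\alpha^*+e^{\mathrm i\Phi}Ze^{-\mathrm i\Phi'}\Big)$$

*has norm at most $1-|\Phi-\Phi'|^2/3200$ on $(\mathbb C^{r\times r},|\cdot|)$.*

*Proof.* Put $\epsilon=|e^{\mathrm i\Phi}-e^{\mathrm i\Phi'}|\le2$. Since $|\Phi^j-\Phi'^j|\le j3^{1-j}|\Phi-\Phi'|$, the power series gives

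$$\epsilon\ge(2-e^{1/3})|\Phi-\Phi'|\ge\tfrac12|\Phi-\Phi'|.$$

Let $|Z|=1$. Write $Z=aI+Z_0$ with $\operatorname{tr}Z_0=0$, and put $\beta=|Z_0|$. Let $Z_1=\frac18\sum_\alpha Q_\alpha ZQ_\alpha^*$ and $Z_2=e^{\mathrm i\Phi}Ze^{-\mathrm i\Phi'}$. By (E2) and $|a|\ge1-\beta$,

$$|Z_1|^2\le1-0.19\beta^2,\qquad|Z_1-Z_2|\ge|a|\epsilon-1.9\beta\ge\epsilon-4\beta.$$

Moreover,

$$1-|\mathcal TZ|^2=\tfrac89\big(1-|Z_1|^2\big)+\tfrac8{81}|Z_1-Z_2|^2.$$

If $\beta\ge\epsilon/8$, the first term is at least $\epsilon^2/400$. Otherwise the second term is. Hence $\|\mathcal T\|\le1-\epsilon^2/800$. ∎

**Lemma 4 (Accumulation of gaps).** *For each power of two $k$, there are a set $S$ of size $9k^{48}$ and maps $\omega_1,\dots,\omega_k:S\to\{1,\dots,9\}$ with the following property. Let $\mathbf F_j(\alpha)$ be unitary operators on a common Hilbert space, with $\|\mathbb E_\alpha\mathbf F_j(\alpha)\|\le1-\gamma_j$ and $0\le\gamma_j\le1/(5\sqrt k)$. Then*

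$$\big\|\mathbb E_s\,\mathbf F_1(\omega_1(s))\cdots\mathbf F_k(\omega_k(s))\big\|\le1-k^{-1/2}\sum_j\gamma_j.$$

*Proof.* For $k=1$, take the identity map on $\{1,\dots,9\}$. Given $S$ for $k$, place the graph of (E1) on it. A seed for $2k$ is a walk of length 16 in this graph, and there are $8^{16}|S|=9(2k)^{48}$ such walks. Use the initial vertex $s$ for the first $k$ letters and the final vertex $s'$ for the last $k$ letters.

Let $\mathbf A(s)$ and $\mathbf B(s')$ be the products over the two halves. By induction, their means have norms at most $1-a$ and $1-b$, where

$$a=k^{-1/2}\sum_{j\le k}\gamma_j\le\tfrac15,\qquad b=k^{-1/2}\sum_{j>k}\gamma_j\le\tfrac15.$$

Let $\Pi$ be the orthogonal projection onto constant vectors. Since $0.9^{16}<1/5$, the 16-step transition matrix equals $\frac45\Pi+\frac15P$ with $\|P\|\le1$. For unit vectors $f,g$,

$$\Big||S|^{-1}\sum_{s,s'}P_{ss'}\langle\mathbf A(s)^*f,\mathbf B(s')g\rangle\Big|\le1.$$

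Using $ab\le(a+b)/10$, we conclude that

$$\|\mathbb E\,\mathbf A(s)\mathbf B(s')\|\le\tfrac45(1-a)(1-b)+\tfrac15\le1-0.72(a+b)\le1-\frac{a+b}{\sqrt2}.$$

This is the claim for $2k$. ∎

**Lemma 5 (Gaussian width from tensor powers).** *Let $\mathcal S$ be a set of unit vectors in a real Euclidean space, with Gaussian width $w$. If $\{\Delta^{\otimes q}:\Delta\in\mathcal S\}$ spans a space of dimension $D_q$, then $w^2\le2qD_q^{1/q}$.*

*Proof.* Let $E_1,\dots,E_{D_q}$ be an orthonormal basis of the span. These are real symmetric tensors. Put $\zeta=g+\mathrm ig'$, where $g,g'$ are independent standard Gaussian vectors. Wick's formula gives $\mathbb E|\langle\zeta^{\otimes q},E_l\rangle|^2=2^qq!$. For $\Delta\in\mathcal S$, the Cauchy–Schwarz inequality gives

$$|\langle g,\Delta\rangle|^{2q}\le|\langle\zeta^{\otimes q},\Delta^{\otimes q}\rangle|^2\le\sum_l|\langle\zeta^{\otimes q},E_l\rangle|^2.$$

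By Jensen's inequality, $w^{2q}\le2^qq!\,D_q\le(2q)^qD_q$. ∎
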